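# Best of many worlds to second order: The price of not knowing the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret is caused by not knowing the order of a contextual tree expert. On stochastic data of order $d$ and margin $\gamma$, Follow-the-Leader run at the correct order has expected regret $2^d/(2\gamma)$ in the worst case. We show that, for small margins and under a mild condition on the contexts, the optimal price of not knowing $d$ is an additive $\Theta(2^{d/4}(\ln d)^{3/4}/\gamma)$. The lower bound applies to all algorithms. The upper bound is attained by an algorithm that knows neither the order, the margin nor the horizon. It also has adversarial regret $O(\sqrt{2^dT})$ against every order simultaneously.

## 1 Introduction

A tree expert of order $d$ predicts a binary label from the last $d$ bits of a $D$-bit context. Muthukumar, Ray, Sahai and Bartlett [MRSB18] asked for one algorithm that adapts both to the order and to whether the data are stochastic. Their benchmark is an oracle that is told both facts and runs Follow-the-Leader (FTL) at the true order. Their algorithm has adversarial regret $O(2^d\sqrt T)$. On stochastic data its regret is about $4^d\,dD$ with high probability, with constants depending on the margin. Their simulations suggest that the true cost of adaptivity is much smaller.

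How small can it be? Known second-order methods bring the regret to the oracle's order of magnitude, up to an iterated logarithm. This leaves open whether adaptation costs a constant factor, or anything at all. We therefore study the *difference* between the regret of an algorithm and that of the oracle.

Under logarithmic loss, mixing over orders costs $O(\ln d)$, and mixing two candidate orders costs at most one bit. Under a margin condition one might expect a similar cost, $O(\ln d/\gamma)$, for the $0$–$1$ loss. We show that the cost is exponential in $d$, and we find its exact order.

**Our contributions.** Theorems 1 and 2 give the following result.

**Main theorem (informal).** *Consider stochastic data of unknown order $d$ and unknown small margin $\gamma$, in which the first irrelevant bit of the context is not close to deterministic. The best expected regret achievable simultaneously for all orders is*
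$$\frac{2^d}{2\gamma}+\Theta\!\left(\frac{2^{d/4}(\ln d)^{3/4}}{\gamma}\right).$$
*It is achievable together with adversarial regret $O(\sqrt{2^dT})$ for every $d$, in $O(D)$ operations per round.*

The first term is exactly the oracle's regret. A price of order $2^{d/4}/\gamma$ remains when $\gamma$ is known and the order is known to be $d$ or $d+1$. Thus one bit of side information is worth exponentially many mistakes. The same price is paid by an algorithm that knows both $d$ and $\gamma$ but must keep adversarial regret $O(\sqrt T)$ against the two constant experts.

**Related work.** Squint [KvE15], run with the prior of [MRSB18], has adversarial regret $O(\sqrt{T(2^d+\ln\ln T)})$. The analysis in [KGvE16] gives it stochastic regret $O((2^d+\ln\ln T)/\gamma)$. As a bound on the excess over the oracle, this is of order at least $2^d/\gamma$. Offline margin-adaptive model selection [AB11] also works up to multiplicative factors.

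For a single class, FTL is minimax on stochastic data [Kot18]. FlipFlop [dREGK14] and SMART [BBY24] stay within a constant factor of FTL on every sequence while remaining robust. The latter paper also proves a lower bound on the factor. These results concern one known class. To our knowledge, neither our lower bound nor the matching upper bound was known.

Our lower bound uses the second-moment method from signal detection [IS03]. The factor involving $\ln d$ has the same origin as Spokoiny's price for adaptive testing [Spo96].

Our algorithm builds on asymmetric combinations of two forecasters [EKMW08, KP11, SNL14] and on drawdown control [GZ93]. As in AdaHedge [dREGK14], its learning rates are set from accumulated regret. It also exploits the catch-up phenomenon [vEGdR12], in which a model that is too simple predicts better at first.

## 2 Problem statement

In round $t$, a forecaster $A$ sees $X_t\in\{0,1\}^D$ and outputs $A_t\in[-1,1]$, the mean of its randomized prediction. It then sees $Y_t\in\{-1,1\}$ and incurs the expected $0$–$1$ loss $\ell_t(A)=(1-A_tY_t)/2$. Write $L_t(A)=\sum_{s\le t}\ell_s(A)$.

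Let $X_t(h)$ be the last $h$ coordinates of $X_t$. Its possible values are the *cells* of order $h$. The class $\mathcal F_h$ consists of all maps from these cells to $\{-1,1\}$. The regret against order $d$ is
$$R_{T,d}=L_T(A)-\min_{f\in\mathcal F_d}L_T(f).$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1 Adaptive regret minimization and ContextTreeCascade$(D)$

We use three base forecasters of each order $h$.

- $F_h$ is FTL. It outputs the sign of the sum of earlier labels in the current cell, with $\operatorname{sgn}0=0$.
- $\widetilde F_h$ is its *half-sample twin*. A fair coin is appended to $X_t(h)$ in each round, and FTL is run on the resulting $2^{h+1}$ cells.
- $O_h$ runs projected gradient descent in each cell. It starts at $0$, adds $Y_t/\sqrt n$ after the $n$th visit, and clips to $[-1,1]$.

**Definition 1.** A *stage* takes an incumbent $B$, a challenger $A$, a stake $\epsilon\in(0,1/8]$, and an observable nondecreasing *allowance* $\kappa_t$ with $\kappa_0=0$. It outputs a forecaster $B'$ as follows. Put $\Lambda=\ln(1/\epsilon)$ and
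$$\Gamma_t=L_t(B)-L_t(B'),\qquad \Gamma_t^*=\max_{0\le s\le t}\Gamma_s,\qquad \rho_t=L_t(B')-L_t(A).$$
The *scale* $b_t$ is the least element of $\{2,4,8,\dots\}$ such that $\max_{s\le t}(\rho_s-\kappa_s)\le10\Lambda b_t$. Then
$$U_t=\epsilon b_t+\Gamma_t-\tfrac12\Gamma^*_t,\qquad w_{t+1}=\min\{1,U_t/b_t\},$$
$$B'_{t+1}=(1-w_{t+1})B_{t+1}+w_{t+1}A_{t+1}.$$

A stage bets its capital $U_t$ on the challenger and keeps half of its highest profit in reserve. It doubles its scale when its regret to the challenger exceeds the allowance by too much.

**Definition 2.** ContextTreeCascade$(D)$ starts with the incumbent $F_D$. For $h=D,D-1,\dots,0$ it applies the following three stages in order. Each output becomes the next incumbent, and the algorithm plays the last output.

| Type | Challenger | Stake | Allowance $\kappa_t$ |
|---|---|---|---|
| I | $F_h$ | $(h+3)^{-3}$ | $\frac14\max_{0\le s\le t}\big(L_s(\widetilde F_h)-L_s(F_h)\big)$ |
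| II | $F_h$ | $2^{-h-3}$ | $0$ |
| III | $O_h$ | $2^{-h-3}$ | $0$ |

A round updates one path of the context tree and $3(D+1)$ stages, so it takes $O(D)$ arithmetic operations.

### 2.2 Generative assumptions on data

**Definition 3.** A *$(d,\gamma)$-source* is an i.i.d. sequence with $\mathbb E[Y_t\mid X_t]=\theta(X_t(d))$ and $|\theta|\ge\gamma>0$. It is *balanced* if $d=D$, or if, given $X_t(d)$, the extra bit in $X_t(d+1)$ takes each value with probability at least $1/4$.

The first condition is the stochastic condition of [MRSB18], with $\gamma=2\beta^*-1$ in their notation. Balance places no restriction on the distribution of the $d$ relevant bits.

Let $f^*=\operatorname{sgn}\theta$ and $Z_t(A)=L_t(A)-L_t(f^*)$. The sequence $\mathbb EZ_T(A)$ is nondecreasing, and we denote its limit by $\overline R(A)$. This is also the limit of $\mathbb ER_{T,d}$, because the probability that $f^*$ is not best in hindsight decays exponentially.

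In each cell, the regret of FTL is half the number of visits at which the label sum is zero. A simple random walk with drift $\vartheta$ visits its starting point $1/\vartheta$ times in expectation. Summing over cells of positive probability gives
$$\overline R(F_d)=\sum_x\frac1{2|\theta(x)|}\le\frac{2^d}{2\gamma}.$$

## 3 Main results

The lower bounds use only sources with uniform contexts and $\theta=\gamma f$ for some $f\in\mathcal F_d$. These are balanced, and the oracle's regret on each is $2^d/(2\gamma)$. For a forecaster $A$, define its *price* by
$$\Pi(d,\gamma)=\max_{f\in\mathcal F_d}\overline R(A)-\frac{2^d}{2\gamma}.$$

**Theorem 1.** *Every forecaster satisfies the following.*

1. *If $d<D$ and $\gamma\le c\,2^{-d/4}$, then*
$$\max\{\Pi(d,\gamma),\Pi(d+1,\gamma)\}\ge c\,2^{d/4}/\gamma.$$
2. *Every set of $m\ge C$ orders contains an order $d$ with*
$$\limsup_{\gamma\to0}\ \gamma\,\Pi(d,\gamma)\ge c\,2^{d/4}(\ln m)^{3/4}.$$
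3. *Suppose that $R_{T,0}\le a\sqrt T$ for all $T$ and all sequences. There is $c_a>0$, depending only on $a$, such that $\Pi(d,\gamma)\ge c_a2^{d/4}/\gamma$ for all $d\le D$ and $\gamma\le c_a2^{-d/4}$.*

**Theorem 2.** *Let $A$ be ContextTreeCascade$(D)$. The following hold for every $d\le D$.*

1. *On every sequence and for every $T$,*
$$R_{T,d}\le\tfrac32\sqrt{2^dT}+C\sqrt{(d+1)T}.$$
2. *On every balanced $(d,\gamma)$-source,*
$$\overline R(A)\le\overline R(F_d)+C\,(\ln(d+3))^{3/4}\max\left\{\frac{2^{d/4}}{\gamma},\frac{2^{d/3}}{\gamma^{2/3}}\right\}.$$
3. *On every $(d,\gamma)$-source,*
$$\overline R(A)\le\overline R(F_d)+C(d+1)^{3/4}\,2^{d/2}/\gamma.$$

For $\gamma\le2^{-d/4}$, the maximum in Theorem 2(2) equals $2^{d/4}/\gamma$. Now apply Theorem 1(2) with $m=\lceil\sqrt D\rceil$ and $D$ large. Every forecaster pays $c\,2^{d/4}(\ln d)^{3/4}/\gamma$, at arbitrarily small margins, for all but at most $\sqrt D$ orders. The two theorems therefore match up to an absolute constant.

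Unlike the stochastic bound of [MRSB18], Theorem 2 depends neither on $D$ nor on how well lower orders approximate the source. Its stochastic parts bound expected regret, whereas their bound holds with high probability.

## 4 Proof sketch

Write $K=2^d$. For $K\ll t\ll K/\gamma^2$, each cell has been seen about $t/K$ times. FTL is then ahead of coin flipping by about $\gamma^2t^{3/2}/\sqrt K$. However, the data cannot be distinguished from fair coins until $t\approx\sqrt K/\gamma^2$. By that time the oracle has gained $K^{1/4}/\gamma$.

A forecaster that hedges during this period loses a constant fraction of the gain. It cannot recover the loss later, because FTL is Bayes optimal in every round when $f$ is uniformly random. With $m$ candidate orders the period is longer by a factor $\sqrt{\ln m}$, which multiplies the gain by $(\ln m)^{3/4}$.

For the upper bound, two forecasters may disagree in $K/\gamma^2$ rounds, so the usual aggregation bound is $\sqrt K/\gamma$. This cost arises from long ties. Higher orders cannot tie with $F_d$ for long on a balanced source, since they split its samples. Lower orders can.

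We control these ties through the concavity of the oracle's expected regret $r(t)$. The gap $G(t)=2r(t/2)-r(t)$ outgrows the random fluctuations once they exceed $K^{1/4}/\gamma$. Suppose that $F_h$ is tied with $F_d$ at such a time $t$. There are two possibilities.

- $F_h$ was well ahead at time $t/2$. Then the cascade holds profit in reserve that pays for the tie.
- The regret curve of $F_h$ is comparably concave. Then its half-sample twin is well behind, and the allowance stops the scale from doubling.

Appendices A and B contain the full proofs.

## 5 Discussion

**Summary of contributions.** The oracle proposed in [MRSB18] can be matched, including its leading constant, by an algorithm with the optimal adversarial rate at every order. An additive price remains for all algorithms. For balanced sources with small margin its order is $2^{d/4}(\ln d)^{3/4}/\gamma$.

**Future directions.** Our bounds do not match in two regimes. Without balance, the exponent of $2^d$ in the price lies between $1/4$ and $1/2$. For $\gamma\gg2^{-d/4}$, the signal becomes detectable before most cells have been seen, and our lower bound does not apply.

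## A Proof of Theorem 1

### A.1 Reduction to a Bayesian problem

The loss is linear in the forecast, so we may average out any internal randomness of $A$. Let $\mathbb P_d$ be the law of the data when $f$ is uniform on $\mathcal F_d$. Let $\mathbb P_\emptyset$ be the law with uniform contexts and independent fair labels.

Let $S_t$ be the sum of those $Y_s$, $s\le t$, for which $X_s(d)=X_{t+1}(d)$. Under $\mathbb P_d$, the mean of $Y_{t+1}$ given the past and $X_{t+1}$ is
$$\hat\theta_t=\gamma\tanh(S_t\operatorname{artanh}\gamma).$$
The forecaster $F_d$ outputs its sign. Averaging over $f$ therefore gives
$$\Pi(d,\gamma)\ge\frac12\sum_{t\ge0}\mathbb E_d\big[\,|\hat\theta_t|-A_{t+1}\hat\theta_t\,\big],\tag{1}$$
and every integrand is nonnegative. Also,
$$|\hat\theta_t|\ge\gamma^2s/2\quad\text{if }|S_t|\ge s\text{ and }0\le\gamma s\le1.\tag{2}$$

**Lemma 1.** *Give each order $d$ a margin $\gamma_d$. For $f$ uniform on $\mathcal F_d$, put*
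$$\mathcal L_f=\prod_{s\le t}(1+\gamma_df(X_s)Y_s),\qquad \mathcal L_d=\mathbb E_f\mathcal L_f,\qquad u_d=\mathbb E_f[\mathcal L_f\,\gamma_df(X_{t+1})].$$
*For $d\le k$ and $\nu=\gamma_d^2\gamma_k^22^{-k}$,*
$$\mathbb E_\emptyset[\mathcal L_d\mathcal L_k]\le e^{t^2\nu/2},\qquad \mathbb E_\emptyset[u_du_k]\le t\nu\,e^{t^2\nu/2}.$$

*Proof.* Take independent uniform $f\in\mathcal F_d$ and $f'\in\mathcal F_k$, and put $\zeta=\gamma_d\gamma_k\mathbb E_X[f(X)f'(X)]$. The two quantities equal $\mathbb E(1+\zeta)^t$ and $\mathbb E[\zeta(1+\zeta)^t]$.

The variable $\zeta$ is a multiple of a sum of $2^k$ independent signs, and has variance $\nu$. Its odd moments vanish, and its even moments are at most those of $g\sim N(0,\nu)$. Expanding and using $\binom tj\le t^j/j!$ bounds the two quantities by $\mathbb Ee^{tg}$ and $\mathbb E[ge^{tg}]$. ∎

For $0<\delta\le1$, set
$$n=\lfloor\delta\,2^{d/2}/\gamma^2\rfloor.\tag{3}$$
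For $t\le n$, Lemma 1 gives $\mathbb E_\emptyset|\mathcal L_d-1|\le(e^{\delta^2/2}-1)^{1/2}\le\delta$. Consider any $[0,2]$-valued function of the first $t$ rounds and $X_{t+1}$. Its means under $\mathbb P_\emptyset$ and $\mathbb P_d$ differ by at most $\delta$. The same holds for $\mathbb P_{d+1}$ with the same margin.

### A.2 Two adjacent orders

Take $n$ from (3). For $n/2\le t\le n$, put $v=t/2^{d+1}$. Let $S$ and $S'$ be the label sums in the current cell of order $d+1$ and in its sibling.

Under $\mathbb P_\emptyset$, the pair $(S,S')$ is a sum of i.i.d. centered vectors of norm at most $1$, with total covariance $vI_2$. By the Lindeberg central limit theorem there are absolute constants $p,v_0>0$ such that
$$\mathcal E=\{S\ge\sqrt v,\ S+S'\le-\sqrt v\}$$
has probability at least $p$ whenever $v\ge v_0$. Choose $\delta=p/2$. The assumption on $\gamma$ ensures $v\ge v_0$, and (3) ensures $\gamma^2v\le1$.

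On $\mathcal E$, the two posterior means have opposite signs. By (2), the $t$th summands of (1) for orders $d+1$ and $d$ add up to at least
$$\frac{\gamma^2\sqrt v}2\Big(\mathbb E_{d+1}[1_{\mathcal E}(1-A_{t+1})]+\mathbb E_d[1_{\mathcal E}(1+A_{t+1})]\Big)\ge\frac{\gamma^2\sqrt v}2(2p-2\delta).$$
Summing over $t$ gives at least $c\gamma^2n^{3/2}2^{-d/2}$, which is of order $2^{d/4}/\gamma$. This proves part 1.

### A.3 Many orders

Let $I$ consist of the $\lceil m/2\rceil$ largest orders in the set, and put $z=\sqrt{\ln m}$. For large $m$, every $d\in I$ has $z\le2^{d/2}$. Take any integer $n\ge2^{1+\max I}$ and set
$$\gamma_d^2=z\,2^{d/2}/n.$$
Fix $n/2\le t\le n$. The quantity $s_t=\gamma_d^2\sqrt{t/2^d}=z\sqrt t/n$ does not depend on $d$.

*The oracle's gain.* Put $v=t/2^d$, so that $1\le v\le\gamma_d^{-2}$. Given $f$ and $X_{t+1}$, the sum $S_t$ has i.i.d. terms in $\{-1,0,1\}$, with mean $\pm\gamma_d2^{-d}$ and second moment $2^{-d}$. Hence $\mathbb ES_t^2\ge v$ and $\mathbb ES_t^4\le Cv^2$. The Paley–Zygmund inequality gives $\mathbb P_d(|S_t|\ge\sqrt v/2)\ge c$. By (2), $\mathbb E_d|\hat\theta_t|\ge c_1s_t$ for an absolute constant $c_1>0$.

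*The forecaster's gain.* We have $\mathbb E_d[A_{t+1}\hat\theta_t]=\mathbb E_\emptyset[A_{t+1}u_d]$. Lemma 1 gives
$$\mathbb E_\emptyset[u_du_k]\le s_t^2\,2^{-|d-k|/2}e^{z^2/2}.$$
Here $e^{z^2/2}=\sqrt m$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. By Cauchy–Schwarz,
$$\frac1{|I|}\sum_{d\in I}\mathbb E_d[A_{t+1}\hat\theta_t]\le\Big\|\frac1{|I|}\sum_{d\in I}u_d\Big\|_{L^2(\mathbb P_\emptyset)}\le s_t\sqrt{12/\sqrt m}.$$
For large $m$ this is at most $c_1s_t/2$.

Sum over $t$ in (1). Some $d\in I$ then satisfies
$$\Pi(d,\gamma_d)\ge cz\sqrt n=c\,z^{3/2}\,2^{d/4}/\gamma_d.$$
As $n\to\infty$, one order occurs infinitely often, and its margin tends to zero. This proves part 2.

### A.4 Robustness at order zero

Take $n$ from (3), with $\delta$ to be chosen. Let $F'$ be $F_d$ with ties broken in favour of $+1$. The better constant expert has loss at most $n/2$, so the hypothesis gives $\sum_{t\le n}A_tY_t\ge-2a\sqrt n$ on every sequence.

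Under $\mathbb P_\emptyset$, the sum $\sum_{t\le n}F'_tY_t$ has independent fair terms. For large $n$ it is at most $-(2a+1)\sqrt n$ with probability at least some $p=p(a)>0$. By orthogonality of martingale increments,
$$pn\le\mathbb E_\emptyset\Big(\sum_{t\le n}(A_t-F'_t)Y_t\Big)^2\le2\sum_{t\le n}\mathbb E_\emptyset|A_t-F'_t|.$$

Call round $t+1$ *weak* if $|S_t|<\eta\sqrt{n/2^d}$. Apply the central limit theorem to the rounds with $t\ge pn/16$. If $\eta\le1$ is small and $n/2^d$ is large, both in terms of $a$ only, the expected number of weak rounds is at most $pn/8$.

The other rounds therefore contribute at least $pn/4$ to the last sum. With $\delta=p/8$, they contribute at least $pn/8$ under $\mathbb P_d$. Taking $c_a$ small makes $n/2^d$ as large as required.

The integrand of (1) equals $|\hat\theta_t|\,|A_{t+1}-F'_{t+1}|$. By (2),
$$\Pi(d,\gamma)\ge\frac{p\eta}{32}\,\gamma^2n^{3/2}2^{-d/2}\ge c_a2^{d/4}/\gamma.$$
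This proves part 3. ∎

## B Main proofs for ContextTreeCascade$(D)$

### B.1 Second-order bound and adversarial result

For two forecasters, write $V_t(A,B)=\sum_{s\le t}(\ell_s(B)-\ell_s(A))^2$.

**Lemma 2.** *On every sequence, a stage has $U_t>0$ and satisfies:*

1. $\Gamma_t\ge\frac12\Gamma^*_t-\epsilon b_t$;
2. $\rho_t\le\kappa_t+10\Lambda b_t$;
3. *if $w_{t+1}<1$, then $\Gamma_t\le(\Gamma^*_t-\Gamma_t)+2b_t$;*
4. $b_t\le\max\{2,\,2\sqrt{V_t(A,B)/\Lambda}\}$.

*Proof.* In a given round let $z=\ell(B)-\ell(A)\in[-1,1]$. Then $\Gamma$ changes by $wz$ and $\rho$ changes by $(1-w)z$. We have $U+wz\ge U(1-1/b)>0$. If $\Gamma^*$ increases, the new capital is $\epsilon b+\Gamma^*/2>0$. Increasing $b$ only adds capital. This proves positivity and part 1. Parts 2 and 3 follow from the definitions.

For part 4, consider a maximal block of rounds played with one scale $b$, and compute $U$ with this scale throughout the block. Define
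$$\Psi(U)=\begin{cases}b\ln(U/b)-U+b,&U\le b,\\0,&U>b.\end{cases}$$
This function is concave, nondecreasing and nonpositive. It is everywhere at least $b\ln(U/b)-U+b$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$(1-w)z\le\Psi(U+wz)-\Psi(U)+z^2/b.$$
For $U\le b$ this uses $U+wz=U(1+z/b)$. For $U>b$ it uses $\Psi(U+z)\ge\Psi(b+z)\ge-z^2/b$.

The new capital differs from $U+wz$ only when $\Gamma^*$ rises, say from $g$ to $g'$. By concavity, the resulting drop in $\Psi$ is
$$\Psi(\epsilon b+g'-g/2)-\Psi(\epsilon b+g'/2)\le\Psi(\epsilon b+g'/2)-\Psi(\epsilon b+g/2).$$
These drops telescope to at most $-\Psi(\epsilon b)\le\Lambda b$.

The block starts with $U\ge\epsilon b/2$, where $-\Psi(U)\le2\Lambda b$. Hence $\rho$ grows by at most $3\Lambda b+V_t/b$ during the block, up to time $t$. So does $\rho-\kappa$.

The process $\rho-\kappa$ grows by at most $1$ per round. The block therefore starts with $\rho-\kappa\le5\Lambda b+1$, and the next scale is $2b$. If the block ends at time $t$, then $5\Lambda b-1<3\Lambda b+V_t/b$. This gives $V_t\ge\Lambda b^2$, which proves part 4. ∎

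*Proof of Theorem 2(1).* Gradient descent on $[-1,1]$, with step sizes $1/\sqrt n$ and gradients bounded by $1$, has linear regret at most $3\sqrt n$ after $n$ steps [Zin03, Theorem 1]. Our loss halves this. Summing over cells and applying Cauchy–Schwarz, $O_d$ has regret at most $\frac32\sqrt{2^dT}$ against $\mathcal F_d$.

By Lemma 2 and the trivial bound $\rho_T\le T$, the type III stage of order $d$ adds at most $20\sqrt{\Lambda T}$, where $\Lambda=(d+3)\ln2$. Each later stage adds at most $\epsilon b_T\le2\epsilon\sqrt T$. The stakes sum to less than $1$. ∎

### B.2 Exploiting stochasticity

#### B.2.1 Notation

Fix a $(d,\gamma)$-source and put $K=2^d$. We prove parts 2 and 3 together, setting
$$P=\max\{K^{1/4}/\gamma,\ (K/\gamma^2)^{1/3}\}\ \text{ for part 2},\qquad P=\sqrt K/\gamma\ \text{ for part 3}.$$
In both cases $P\ge K^{1/4}/\gamma$ and $P^3\ge K/\gamma^2$.

Let the rounds arrive according to an independent Poisson process of rate $1$. From now on $t$ denotes continuous time. This changes neither the algorithm nor $\overline R$, and it makes the label sums of different cells independent. Define
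$$r_h(t)=\mathbb EZ_t(F_h),\qquad r=r_d,\qquad G(t)=2r(t/2)-r(t),$$
$$\sigma(t)=\sqrt{r(t)/\gamma},\qquad \omega(t)=\sigma(t)^3/P^2.$$
Since $r\le K/(2\gamma)$, the function $\omega$ is bounded, and $\omega\le P$ in part 3. Let $\alpha_h$ be the expected excess loss per round of the best member of $\mathcal F_h$ over $f^*$.

We will use Ville's inequality in the following form. If $E$ is the logarithm of the supremum of a nonnegative supermartingale starting at $1$, then $\mathbb P(E>u)\le e^{-u}$. Below, $E$ denotes any nonnegative variable with $\mathbb EE^2\le C$.

For a forecaster $A$, let $\mu=|A-f^*(X)|/2$ in each round, and let $M_t(A)$ be the sum of these values. The increment of $Z(A)$ is $\mu f^*(X)Y$, with conditional mean $\mu|\theta|\ge\gamma\mu$. Therefore
$$\mathbb EM_t(A)\le\mathbb EZ_t(A)/\gamma,\qquad V_t(A,B)\le M_t(A)+M_t(B).\tag{4}$$
For $0<\lambda\le\gamma$, conditionally on everything that precedes the label,
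$$\mathbb E\,e^{-\lambda\mu f^*(X)Y}\le1-\lambda\mu|\theta|+\lambda^2\mu\le1-\lambda(1-\lambda/\gamma)\mu|\theta|.\tag{5}$$
Taking $\lambda=\gamma/2$ shows that $\exp(-\gamma Z_t/2+\gamma^2M_t/4)$ is a supermartingale. Hence
$$M_t(A)\le2Z_t(A)/\gamma+E/\gamma^2\quad\text{for all }t.\tag{6}$$
Starting the same supermartingale at a deterministic time $u$ gives
$$Z_t(A)\ge Z_u(A)-E/\gamma\quad\text{for all }t\ge u.\tag{7}$$

#### B.2.2 The regret curve of Follow-the-Leader

Let $S_u$ be a walk from $0$ that jumps by $\pm1$ at rates $(1\pm\vartheta)/2$, where $0\le\vartheta\le1$. Put
$$\chi(s)=1_{s<0}+\tfrac121_{s=0},\qquad p(u)=\mathbb E\chi(S_u),\qquad \phi(n)=\vartheta\int_0^np(u)\,du,$$
and write $\bar n=\min\{n,\vartheta^{-2}\}$.

Apply the generator of the walk to $\chi$. The contributions from $\pm1$ cancel, because $(1-\vartheta)\mathbb P(S_u=1)=(1+\vartheta)\mathbb P(S_u=-1)$. This leaves
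$$p'(u)=-\tfrac\vartheta2\,\mathbb P(S_u=0).$$
In particular, $\phi$ is concave.

We have $\mathbb P(S_u=0)=e^{-u}I_0(u\sqrt{1-\vartheta^2})$, where the Bessel function satisfies $e^{-u}I_0(u)\asymp(1+u)^{-1/2}$. Thus $\mathbb P(S_u=0)\asymp(1+u)^{-1/2}$ for $u\le\vartheta^{-2}$. On this range, $p(u)\ge1/2-C\vartheta\sqrt u$. The Chernoff bound gives $p(u)\le e^{-\vartheta^2u/2}$ for all $u$. It follows that
$$\int_0^np(u)\,du\asymp\bar n,\qquad \vartheta^2\int_0^nu\,p(u)\,du\le C\bar n,\qquad 2\phi(n/2)-\phi(n)\ge\frac{c\,\vartheta^2\bar n^2}{\sqrt{1+\bar n}}.\tag{8}$$
For the last inequality, the left side is nondecreasing in $n$, so we may take $n=\bar n$. It equals $\vartheta\int_0^{n/2}(p(u)-p(u+n/2))\,du$, and we insert the formula for $p'$.

Now let $F$ be $F_h$ or $\widetilde F_h$. Suppose its cell $j$ has probability $q_j$ and mean label of absolute value $\vartheta_j$. Orient the label sum of the cell so that its drift is nonnegative. At time $t$ this sum is a walk $S^j$ as above, run for time $n_j=q_jt$. The compensator of $Z_t(F)$ is
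$$\alpha_ht+\sum_jJ_j(t),\qquad J_j(t)=\vartheta_j\int_0^{n_j}\chi(S^j_u)\,du.$$
Consequently,
$$r_h(t)=\alpha_ht+\sum_j\phi_j(q_jt),\qquad \mathbb EZ_t(\widetilde F_h)=2r_h(t/2).\tag{9}$$

**Lemma 3.** *The function $G$ is nonnegative and nondecreasing, and $\omega\le CG+P$. If $d<D$, then $r_{d+1}\le2r$. If the source is also balanced, then $r_{d+1}\ge r+G/2$.*

*Proof.* The first two properties follow from concavity of $r$ and $r(0)=0$.

For each cell of order $d$, put $y_j=\vartheta_j\bar n_j/\gamma\ge\bar n_j$. By (8) and (9), $\sum_jy_j\ge c\sigma^2$. The function $y^2/\sqrt{1+y}$ is convex and increasing. So (8) and Jensen's inequality give
$$G\ge c\gamma^2\sum_j\frac{y_j^2}{\sqrt{1+y_j}}\ge c\gamma^2\min\left\{\frac{\sigma^4}K,\frac{\sigma^3}{\sqrt K}\right\}.$$
If $\sigma\ge P$, the two lower bounds on $P$ show that this is at least $c\omega$. Otherwise $\omega\le P$.

At order $d+1$, each cell splits into two parts with the same mean label and proportions $\nu$ and $1-\nu$. Its contribution becomes $\phi(\nu n)+\phi((1-\nu)n)\le2\phi(n)$. The excess over $\phi(n)$ is concave in $\nu$ and vanishes at $0$ and $1$. On $[1/4,3/4]$ it is therefore at least half of its value at $1/2$. ∎

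**Lemma 4.** *Let $F$ be $F_h$ or $\widetilde F_h$, and put $r_F(t)=\mathbb EZ_t(F)$. Then*
$$\mathbb E\sup_{s\le t}(Z_s(F)-r_F(s))^2\le Cr_F(t)/\gamma.$$
*Moreover, $\alpha_ht\ge r_h(t)-C\sqrt{2^hr_h(t)/\gamma}$.*

*Proof.* In cell $j$, the forecaster $F$ puts weight $\chi(S^j)$ on the less likely label. That label has expected loss at least $1/2$, whereas $f^*$ has expected loss at most $(1-\gamma)/2$. By (8),
$$\sum_j\bar n_j\le Cr_F(t)/\gamma.$$
The second claim follows from (9), the bound $\phi_j(n_j)\le C\vartheta_j\bar n_j\le C\sqrt{\bar n_j}$, and Cauchy–Schwarz.

For the first claim, the martingale part of $Z(F)$ is controlled by Doob's inequality and (4). It remains to treat the independent nondecreasing processes $J_j$. Let $g_j$ be independent standard normal variables. Symmetrization gives
$$\mathbb E\sup_{s\le t}\Big|\sum_j(J_j(s)-\mathbb EJ_j(s))\Big|^2\le2\pi\,\mathbb E\sup_{s\le t}\Big|\sum_jg_jJ_j(s)\Big|^2.$$

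Condition on $J=(J_j)$. For $s'\le s$, monotonicity gives $\|J(s)-J(s')\|^2\le\|J(s)\|^2-\|J(s')\|^2$. The increments of the Gaussian process thus have no more variance than those of a Brownian motion at times $\|J(s)\|^2$.

By the Sudakov–Fernique comparison, the expected supremum is at most $\|J(t)\|$. By the Gaussian Poincaré inequality, the variance of the supremum is at most $\|J(t)\|^2$ (see [BLM13] for both). The right side above is therefore at most $C\,\mathbb E\|J(t)\|^2$.

Finally, $\chi\le1$ and (8) give $\mathbb EJ_j(t)^2\le2\vartheta_j^2\int_0^{n_j}u\,p_j(u)\,du\le C\bar n_j$. ∎

#### B.2.3 Controlling fluctuations

Call a nonnegative process $N$ *noise* if
$$\mathbb E\sup_{s\le t}N_s^2\le C(\sigma(t)^2+P^2)\quad\text{for all }t.$$
Sums of a bounded number of noise processes are noise, as are their running suprema and their multiples by absolute constants. So are $P$ and $E/\gamma$. Like $C$, the process $N$ may change from line to line.

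**Lemma 5.** *For $a\ge1$, $0<\delta\le1$ and any random time $\tau$,*
$$\mathbb E[a\sigma(\tau)+N_\tau]\le2\delta\,\mathbb E\omega(\tau)+Ca^{3/2}P/\delta.$$

*Proof.* Comparing $\sigma^2$ with $aP^2/\delta$ shows that $a\sigma\le\delta\omega+a^{3/2}P/\sqrt\delta$.

Let $t_j=\inf\{t:\sigma(t)\ge2^jP\}$, possibly infinite, and put $N^{(j)}=\sup_{t<t_j}N_t$. Then $\mathbb E(N^{(j)})^2\le C4^jP^2$, and $\omega\ge8^jP$ on $[t_j,t_{j+1})$. Using $(x-y)^+\le x^2/y$,
$$\mathbb E\sup_t(N_t-\delta\omega(t))^+\le\mathbb EN^{(0)}+\sum_{j\ge0}\frac{\mathbb E(N^{(j+1)})^2}{\delta8^jP}\le CP/\delta.\qquad∎$$

**Lemma 6.** *The following hold for all $t$ simultaneously.*

1. *For $F\in\{F_d,\widetilde F_d,F_{d+1}\}$, we have $|Z_t(F)-r_F(t)|\le N_t$.*
2. *For $F\in\{F_h,\widetilde F_h\}$, we have $Z_t(F)\ge\min\{r_F(t),2r(t)\}-N_t$.*
3. *For $A\in\{F_h,O_h\}$, we have $Z_t(A)\ge\min\{\alpha_ht,2r(t)\}-N_t$.*
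4. *For any $A$ and $B$, we have $V_t(A,B)\le(2Z_t(A)+2Z_t(B)+N_t)/\gamma$.*

*Proof.* Part 1 follows from Lemma 4, since $r_F\le2r$ for these forecasters. Part 4 follows from (4) and (6). For the other two parts, we fix $t$ and bound the violation uniformly over $s\le t$.

For part 2, let $u\le t$ be the largest time with $r_F(u)\le2r(t)$. Apply Lemma 4 on $[0,u]$. If $u<t$, then $r_F(u)=2r(t)$, and (7) covers $[u,t]$.

For part 3, take $\lambda=1/(\sigma(t)+1/\gamma)$. Given the past, the forecast depends only on the cell of order $h$. The average of $\mu|\theta|$ over the next context is therefore at least $\alpha_h$. By (5), the process $\exp(-\lambda Z_s+\lambda(1-\lambda/\gamma)\alpha_hs)$ is a supermartingale. Hence, for $s\le t$,
$$Z_s\ge(1-\lambda/\gamma)\alpha_hs-E/\lambda\ge\min\{\alpha_hs,2r(s)\}-2\sigma(t)-E/\lambda.\qquad∎$$

#### B.2.4 Ruling out higher-order models

Consider negating all labels in one cell of order $k$. A forecaster is *$k$-equivariant* if every such operation negates its forecasts in that cell and leaves its other forecasts unchanged. Its losses are then unchanged.

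All base forecasters of order at least $k$ are $k$-equivariant. The weights of a stage depend only on losses. So all stages of order at least $k$ have invariant weights and $k$-equivariant outputs.

**Lemma 7.** *Let $k\in\{d,d+1\}$. Let $B$ be $k$-equivariant, and let $w\in[0,1]$ be predictable weights that are invariant under these negations. Let $I_t$ be the sum of $w\,(\ell(B)-\ell(F_k))$ over the rounds up to time $t$, and put $W_t=(L_t(B)-L_t(F_d))^+$. Then $\mathbb EI_t\ge0$ and*
$$\max_{s\le t}I_s-I_t\le W_t/8+N_t.$$

*Proof.* Write $V=V(B,F_k)$. Multiply the mean label in each cell of order $k$ by an independent fair sign. By invariance, this does not change the law of $(I,V)$.

Under the randomized source, the conditional mean of the next label has the same sign as the forecast of $F_k$. Hence $I$ is a submartingale, and $\mathbb EI_t\ge0$.

Let $\mathcal M$ be its martingale part, indexed by rounds. The increments of $V$ are known before each label. By Hoeffding's lemma, $\exp(\pm\lambda\mathcal M-\lambda^2V/2)$ are supermartingales. Thus, for each fixed $\lambda>0$,
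$$\max_{s'\le s}I_{s'}-I_s\le\lambda V_s+E/\lambda\quad\text{for all }s.$$
The least admissible $E$ is a function of $(I,V)$, so this also holds under the original source. There, parts 1 and 4 of Lemma 6 give
$$V_s\le6\sigma(s)^2+(2W_s+N_s)/\gamma.\tag{10}$$

Fix $t$ and take $\lambda=1/(16(\sigma(t)+1/\gamma))$. For $s\le t$, the drawdown is at most $W_s/8+\sigma(t)+N_s+16E(\sigma(t)+1/\gamma)$, as required. ∎

Let $i_0$ be the type I stage of order $d$ when proving part 2, and the type II stage of order $d$ when proving part 3. Fix a finite time horizon $H$. Let $\rho^*$ be the maximum of $\rho$ in stage $i_0$ over $[0,H]$, and let $\Lambda_0$ be its value of $\Lambda$.

**Lemma 8.** $\mathbb E\rho^*\le C\Lambda_0^{3/4}P$.

*Proof.* In part 2 with $d=D$, the incumbent equals the challenger and $\rho^*=0$. Otherwise let $B$ be the incumbent, and put $W=(L(B)-L(F_d))^+=(\Gamma+\rho)^+$. We first show that
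$$\kappa\le\tfrac9{16}W+N,\qquad \omega\le CW+N.\tag{11}$$

In part 3 this is immediate, since $\kappa=0$ and $\omega\le P$. In part 2, the incumbent is $(d+1)$-equivariant. Lemma 7 with $w=1$ gives $Z(B)\ge Z(F_{d+1})-W/8-N$. By Lemmas 3 and 6(1), we get $W\ge G/2-W/8-N$, so $G\le\frac94W+N$. By (9), Lemma 6(1) and monotonicity of $G$, we also have $\kappa\le G/4+N$. Together with Lemma 3, these prove (11).

Let $\tau$ be the time of the round preceding the one in which $\rho$ first reaches $\rho^*$. Take $\tau=0$ if there is no such round. Then $\rho^*\le\rho_\tau+1$, and the weight following $\tau$ is less than $1$. Lemma 2, Lemma 7 with $k=d$, and (11) give, at time $\tau$,
$$\Gamma\le W/8+2b+N,\qquad \rho\le\tfrac9{16}W+10\Lambda_0b+N.$$
Adding these yields $W\le C\Lambda_0b+N$. By Lemma 2(4) and (10),
$$\Lambda_0b\le2\Lambda_0+C\sqrt{\Lambda_0}\,\sigma+C\sqrt{\Lambda_0(\Lambda_0b+N)/\gamma}.$$

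Solve this for $\Lambda_0b$ and substitute into the preceding bounds and (11). Both $\rho^*$ and $\omega(\tau)$ are then at most
$$\Theta=C\sqrt{\Lambda_0}\,\sigma(\tau)+C\Lambda_0/\gamma+N_\tau.$$
Since $\Lambda_0\le CK$, we have $\Lambda_0/\gamma\le C\Lambda_0^{3/4}P$. Lemma 5 with $\delta=1/4$ gives $\mathbb E\Theta\le\frac12\mathbb E\Theta+C\Lambda_0^{3/4}P$. As $\mathbb E\Theta$ is finite, the lemma follows. ∎

#### B.2.5 Paying for lower-order models

Number the stages in the order of application. Let $B^i$ be the output of stage $i$. Let $b_i$ and $\Gamma_i^*$ be its scale and highest profit at time $H$. Define
$$\Delta=\rho^*+\sum_{i>i_0}\epsilon_ib_i,\qquad \Omega=\mathbb E\sum_{i>i_0}\Gamma^*_i.$$
Both $\mathbb E\Delta$ and $\Omega$ are finite because $H$ is finite. By Lemma 2(1),
$$Z_t(B^i)\le Z_t(F_d)+\Delta\qquad(i\ge i_0,\ t\le H).\tag{12}$$

The next lemma shows that any large expected lead of a lower order is reflected in $\Omega$.

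**Lemma 9.** *For $h\le d$ and $t\le H$, we have $r_h(t)\ge r(t)-\xi_h(t)$, where*
$$\xi_h(t)=\Omega+\mathbb E\Delta+C(h+1)(\sigma(t)+P).$$

*Proof.* We may assume $h<d$ and $r_h(t)\le r(t)$. Let $i$ be the type II stage of order $h$, and write $\rho,V,\Lambda$ for its quantities. At time $t$, the profits of stages $i_0+1,\dots,i$ sum to $Z_t(B^{i_0})-Z_t(F_h)-\rho_t$. Lemma 7 gives $\mathbb EZ_t(B^{i_0})\ge r(t)$. Therefore
$$\Omega\ge r(t)-r_h(t)-\mathbb E\rho_t.$$

By (4) and (12), $\mathbb EV_t\le(2r(t)+\mathbb E\Delta)/\gamma$. Lemma 2 and Jensen's inequality now give
$$\mathbb E\rho_t\le20\Lambda+20\sqrt{\Lambda\,\mathbb EV_t}\le\mathbb E\Delta+C\Lambda(\sigma(t)+P).$$
Finally, $\Lambda=(h+3)\ln2$. ∎

For a stage $i$ of order $h$, put $a_i=h+1$ if it has type I, and $a_i=2^{h/2}$ otherwise. The stakes satisfy
$$\sum_i\epsilon_i\le1,\qquad \sum_i\epsilon_ia_i^{3/2}\le C.\tag{13}$$

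**Lemma 10.** *For every $i>i_0$,*
$$\mathbb Eb_i\le\tfrac14(\Omega+\mathbb E\Delta)+Ca_i^{3/2}P.$$

*Proof.* Let $A$ be the challenger and $h\le d$ its order. Let $\tau\le H$ be the last time at which the scale doubles, or $0$ if it never does. Then $\rho_\tau\ge\kappa_\tau$. By (12) and Lemma 6(1),
$$Z_\tau(A)+\kappa_\tau\le r(\tau)+\Delta+N_\tau.\tag{14}$$
The same upper bound holds for $Z_\tau(B^{i-1})$. Lemma 6(4) then gives $V_\tau\le4\sigma(\tau)^2+(4\Delta+N_\tau)/\gamma$. By Lemma 2(4) and the inequality $2\sqrt{xy}\le x+y$,
$$b_i\le4\sigma(\tau)+\Delta/8+N_\tau.\tag{15}$$

We next bound the left side of (14) from below.

*Type I.* By the definition of the allowance, $Z(A)+\kappa\ge\frac34Z(F_h)+\frac14Z(\widetilde F_h)$. The function $\xi_h$ is nondecreasing. So (9) and Lemmas 6(2) and 9 give
$$Z(F_h)\ge r-\xi_h-N,\qquad Z(\widetilde F_h)\ge r+G-2\xi_h-N.$$
Hence $Z(A)+\kappa\ge r+G/4-2\xi_h-N$.

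*Types II and III.* For any $k\ge0$, the map $y\mapsto(y-k\sqrt y)^+$ is nondecreasing. Combine Lemma 4 with $\alpha_h\ge0$ and $r_h\ge(r-\xi_h)^+$ to get
$$\alpha_hs\ge r(s)-\xi_h(s)-C2^{h/2}\sigma(s).$$
Apply this at $s=t/2$ and multiply by two. Lemma 6(3) then gives
$$Z(A)\ge r+G-2\xi_h-C2^{h/2}\sigma-N.$$

In either case, comparison with (14) bounds $G(\tau)$. By Lemma 3,
$$\omega(\tau)\le C\big(\Delta+\mathbb E\Delta+\Omega+a_iP\big)+Ca_i\sigma(\tau)+N_\tau.$$
Lemma 5 with $\delta=1/4$ turns this into
$$\mathbb E\omega(\tau)\le C\big(\Omega+\mathbb E\Delta+a_i^{3/2}P\big).$$

Finally, apply Lemma 5 to (15):
$$\mathbb Eb_i\le\mathbb E\Delta/8+2\delta\,\mathbb E\omega(\tau)+CP/\delta.$$
A sufficiently small absolute constant $\delta$ gives the claim. ∎

#### B.2.6 Putting the pieces together: Proof of Theorem 2

Multiply Lemma 10 by $\epsilon_i$ and sum over $i>i_0$ using (13). This gives
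$$\mathbb E\Delta\le\mathbb E\rho^*+\tfrac14(\Omega+\mathbb E\Delta)+CP,$$
and hence $\mathbb E\Delta\le\frac43\mathbb E\rho^*+\frac13\Omega+CP$.

Let $A$ be the final output of the cascade. Apply Lemma 2(1) to every stage after $i_0$, this time keeping the reserved profits. Together with Lemma 8,
$$\mathbb EZ_H(A)-r(H)\le\mathbb E\Delta-\tfrac12\Omega\le\tfrac43\mathbb E\rho^*+CP\le C\Lambda_0^{3/4}P.$$
Letting $H\to\infty$ gives $\overline R(A)\le\overline R(F_d)+C\Lambda_0^{3/4}P$. We have $\Lambda_0=3\ln(d+3)$ in part 2 and $\Lambda_0=(d+3)\ln2$ in part 3. Substituting the corresponding values of $P$ completes the proof. ∎
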